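# An Execution–Evaluation Trade-off for Low-Noise Bayesian Algorithm Execution

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian algorithm execution (BAX) saves evaluations of an expensive function by executing a base algorithm on simulated functions. We ask how many executions are needed to approach the best evaluation policy, and prove that in the worst case no polynomial number suffices. For every $R$, we construct Gaussian priors and base algorithms for which $T$ evaluations identify the output, while every method limited to $T^R$ executions needs $T^{1+\Omega(1/R)}$ evaluations. The bound is unconditional, permits unlimited computation, and holds with input dimension and signal-to-noise ratio polynomial in $T$. For noiseless evaluations, a second construction makes the overhead exceed any fixed power of the logarithm of the domain size. In both constructions, the good policy follows the base algorithm's queries in order. Against such policies, with noiseless evaluations and at most $2^T$ points, the trade-off is tight for large $R$ up to the constant in the exponent: a nested form of posterior sampling, with unrestricted computation, attains $T^{1+O(1/R)}$.

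## 1 Introduction

Bayesian algorithm execution (BAX) [2] infers the output of a base algorithm on a function that is too expensive for the algorithm to be run directly. A BAX method spends two resources: *evaluations* of the true function, and *executions* of the base algorithm on simulated functions.

Existing methods balance these resources differently. INFO-BAX [2] uses many executions per iteration to estimate an information gain. Cheng, Astudillo, Desautels and Yue [1] proposed PS-BAX, which uses one, and found it competitive in their experiments. They also proved it consistent for complement-independent target sets on finite domains.

Their findings raise a basic question. Can a method that uses few executions always be nearly as economical with evaluations as the best policy for the problem? The Gaussian model is known exactly, extra data never hurt, and an omitted evaluation can be made later. There is thus no obvious need to simulate far into the future.

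We show that the answer is no when the noise is small, even if "few" means any fixed polynomial. The obstacle is that evaluations can serve as investments in later steps of the base algorithm. A long-term investment should cover the steps that shorter-term investments will miss. Identifying those steps takes simulation inside simulation, and we prove that no method avoids the resulting cost.

Our contributions are the following, where $T$ is the budget of a successful policy and $\mathbb X$ is the domain.

- We prove that a method with $T^R$ executions can be forced to use $T^{1+\Omega(1/R)}$ evaluations. The instances have complement-independent target sets, at most $2^T$ points and polynomial signal-to-noise ratio.
- We prove that, for noiseless evaluations, no method with $\mathrm{poly}(T,\log|\mathbb X|)$ executions can guarantee an overhead of $\mathrm{polylog}(T|\mathbb X|)$.
- We give a nested posterior sampling method that matches the first bound up to the constant in the exponent. This holds for noiseless evaluations, against policies that follow the base algorithm in order.

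## 2 Related Work

Entropy search [3], INFO-BAX [2] and PS-BAX [1] are all implemented by simulation, as are design policies trained in advance [4, 5]. Our lower bounds cover any such implementation that accesses the base algorithm by running it polynomially many times. Optimality guarantees are known under additional structure, such as adaptive submodularity [6] or conditions on the design objective [7]. Li, Jamieson and Jain [8] obtain an optimal asymptotic exponent for linear best-arm identification using sampling and argmax oracles.

The closest question was studied by Blanc, Lange and Tan [9]. For Boolean functions of independent bits, they give a black-box query strategy whose cost is polynomial in the optimal cost. They relate further improvement to an open problem on learning decision trees. Our bounds are unconditional, but they use correlated priors and do not settle the independent case. Our bounds also differ from hardness results for sparse regression [10], since we allow every optimization problem to be solved for free.

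Planning in a general Markov decision process with unknown dynamics can take exponentially many simulator calls [11]. Nested sampling has been analyzed as a particular method in Monte Carlo estimation [12] and multistage stochastic programming [13, 14]. Chen and Goldberg [15] trade nesting depth for accuracy in optimal stopping. Our upper bound uses the conditional sample averages of this literature, arranged over time scales. We know of no earlier lower bound of this kind for BAX.

The constructions borrow limited independence [16], linear secret sharing [17], Sudan's interpolation argument for list decoding [18], and generic representations of matroids [19, 20].

## 3 Trading Executions for Evaluations

**Problem Setting.** Let $\mathbb X$ be finite, and let $f\in\mathbb R^{\mathbb X}$ have a known, possibly degenerate, Gaussian prior. An evaluation at $x$ returns $f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma\ge0$. The goal is to identify the output $\mathcal O_{\mathcal A}(f)$ of a deterministic base algorithm $\mathcal A$.

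We describe $\mathcal A$ as making a finite sequence of *queries*, each a linear combination of values of $f$. The next query and the output are measurable functions of the earlier query values. Point evaluations and comparisons of path lengths are examples of queries. Following [1], a target set $\mathcal O_{\mathcal A}(f)\subset\mathbb X$ is *complement-independent* if any two functions that agree on the union of their target sets have the same target set.

**Methods and Policies.** A *policy* may depend on $\mathcal A$ arbitrarily. A *method* knows the prior and $T$, but accesses $\mathcal A$ only through executions. In an execution, it submits any function and receives the whole run, including all queries and the output. Methods may be randomized, may interleave executions with evaluations, and have unlimited computation.

**Definition 1.** A set $S\subset\mathbb X$ *determines* a linear functional if the functional has zero prior variance given $f|_S$. An *in-order policy with budget $T$* evaluates sets $S_1\subset S_2\subset\cdots$ of size at most $T$. Here $S_t$ is a function of the first $t-1$ query values of $\mathcal A$, and it determines the $t$-th query.

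Without noise, such a policy recovers $\mathcal O_{\mathcal A}(f)$ almost surely. Its savings come from exact linear dependencies in the prior.

**Lower Bounds.** Let $c=1/12000$; we have not optimized this constant.

**Theorem 1.** *For every integer $R\ge1$ and infinitely many $T$, there are a domain with $|\mathbb X|\le2^T$, a centered Gaussian prior with variances at most one, and a finite family of base algorithms with the following properties.*

1. *Each member branches only on the signs of its queries, has a complement-independent target set, and has an in-order policy with budget $T$. This policy succeeds with probability at least $1-1/T$ if $\sigma\le T^{-7}$.*
2. *For any $\sigma\ge0$, every method with at most $T^R$ executions and fewer than $T^{1+c/R}$ evaluations has success probability at most $1/10$ on some member.*

The next theorem shows that factors logarithmic in the domain size cannot absorb the overhead.

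**Theorem 2.** *Let $\sigma=0$. For all integers $R,k\ge1$, Theorem 1 holds with $T^{1+c/R}$ replaced by*
$$T\cdot\max\big\{T^{c/(k^2R)},\ (\log|\mathbb X|)^k\big\}.$$

**Corollary 1.** *Consider noiseless instances that some policy solves with $T$ evaluations. No method with $\mathrm{poly}(T,\log|\mathbb X|)$ executions solves all of them with probability $1/2$ using $T\cdot\mathrm{polylog}(T|\mathbb X|)$ evaluations.*

**Nested Posterior Sampling.** Now suppose that $\sigma=0$ and that an in-order policy with budget $T$ exists. After discarding redundant queries, we may assume that $\mathcal A$ makes exactly $T$ queries (Appendix C). Fix a depth $r$, and set
$$K=\lceil T^{1/r}\rceil,\qquad N=\lceil r^2T^5\log(|\mathbb X|+1)\rceil.$$
Split the query indices into consecutive *level-$\ell$ blocks* of length $K^\ell$, the last possibly shorter. The method calls $\mathrm{Run}(r,\{1,\dots,T\},\emptyset)$.

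**Algorithm 1.** $\mathrm{Run}(\ell,I,S)$, for a level-$\ell$ block $I$ and a set $S$ of evaluated points.

- If $\ell=0$, evaluate a smallest set $E$ such that $S\cup E$ determines the query in $I$.
- Otherwise, for each level-$(\ell-1)$ block $J\subset I$ in order:
  1. Draw $N$ functions from the prior conditioned on the query values before $J$. Execute $\mathcal A$ on each.
  2. On each function, simulate $\mathrm{Run}(\ell-1,J,S\cup E)$ for all $E$ with $|E|\le T$. Use the same random draws for every $E$.
  3. Evaluate a set $E$ that minimizes $|E|$ plus the average simulated number of evaluations.
  4. Call $\mathrm{Run}(\ell-1,J,S\cup E)$.

**Theorem 3.** *Suppose that $\sigma=0$ and that $\mathcal A$ has an in-order policy with budget $T\ge2$. For $1\le r\le T$, Algorithm 1 recovers $\mathcal O_{\mathcal A}(f)$ almost surely. It uses at most $(T^9\log(3|\mathbb X|))^r$ executions, and at most $4rT^{1+1/r}$ evaluations in expectation.*

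**Corollary 2.** *Fix an integer $R\ge10$. Consider noiseless instances with $|\mathbb X|\le2^T$ and an in-order policy with budget $T$. For large $T$, a method with $T^R$ executions succeeds with probability $9/10$ using $O(RT^{1+20/R})$ evaluations. For infinitely many $T$, every such method needs at least $T^{1+c/R}$ evaluations.*

Corollary 2 follows from Theorems 1 and 3, with $r=\lfloor R/10\rfloor$ and Markov's inequality. Section 4 builds the hard instances, and the appendices contain the remaining proofs.

**Discussion.** In the hard instances, each step of the base algorithm needs a signal that can only be observed together with a large nuisance term. Calibrating a *key* is expensive, but it removes the nuisance from all steps whose labels match that key. Keys are available on $r$ time scales.

At the shortest scale, one key serves all but one class of steps. These leftover classes match a key at the next scale, again with exceptions, and so on. Keys are random polynomials, so a few leftover classes reveal nothing about them. Detecting one key therefore requires detecting many keys at the scale below. These costs multiply, which puts the top key out of reach.

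## 4 Hard Instances

Fix $R$ and $k$, with $k=1$ for Theorem 1. Let $\Delta$ be a power of two, sufficiently large in terms of $R$ and $k$. Implied constants may depend on $R$ and $k$. Set
$$r=154kR,\qquad q=12kr,\qquad G=\Delta^{2k},\qquad B=G^5,$$
$$\mu=B^r,\qquad m=\Delta^q=G^rB^r,\qquad M=G^{4r^2},\qquad\lambda=(q+1)\log_2M,$$
$$L_0=1,\qquad L_\ell=G^{6q}B^{\ell-1}\ \ (1\le\ell\le r),\qquad H=L_r,\qquad T=G^2H.$$
The overhead will be $G$. These choices give
$$T\le G^{77kr},\qquad T^{R+1}\le G^{r^2},\qquad M\ge T^{4R+4}.\tag{1}$$

Choose a prime $p\in[M^2,2M^2]$. A *key* is a polynomial over $\mathbb Z_p$ of degree less than $m$. The values of a uniform key at any $m$ distinct arguments are independent and uniform. Define $\operatorname{lab}(y)=(y\bmod p)\bmod B$. For uniform $y\in\mathbb Z_p$, each label has probability at most $2/B$.

### 4.1 The Sequence of Demands

The base algorithm has $H$ steps. Split them into consecutive *level-$\ell$ epochs* of length $L_\ell$. Step $t$ produces an *outcome* of $\lambda$ bits, read as $(w_t,z_t)\in[M]\times[M]^q$, where $[M]=\{0,\dots,M-1\}$.

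Consider a tree with its root at level $r$ and its leaves at level $0$. A level-$\ell$ node has one child $(j,w)$ for each $1\le j\le L_\ell/L_{\ell-1}$ and $w\in[M]$. Each step follows a path $u_r,\dots,u_0$ from the root, in which $u_{\ell-1}$ is the child $(j,w)$ of $u_\ell$. Here $j$ is the position of the step's level-$(\ell-1)$ epoch within its level-$\ell$ epoch. The value $w$ comes from the outcome just before that level-$(\ell-1)$ epoch.

For each level-$\ell$ node $u$, fix distinct indices $a(v,\beta)\in\mathbb Z_p$, one for each child $v$ and each $\beta\in[B]^{r-\ell}$. This is possible because $HMB^r\le p$. The base algorithm is specified by the following *tables*, which we draw independently and uniformly:

- an initial outcome $(w_0,z_0)$;
- a key $h_u$ for each internal node $u$;
- a value $\xi(v,\beta)\in\mathbb Z_p$ for each pair $(v,\beta)$ as above;
- labels $(b_2,\dots,b_r)\in[B]^{r-1}$ for each leaf.

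Each pair $(u,\beta)$ is either *keyed* or *free*. The pair (root, empty vector) is keyed. For a child $v$ of $u$, define recursively
$$\varphi(v,\beta)=\begin{cases}\operatorname{lab}\big(h_u(a(v,\beta))\big)&\text{if }(u,\beta)\text{ is keyed},\\ \operatorname{lab}\big(\xi(v,\beta)\big)&\text{if }(u,\beta)\text{ is free}.\end{cases}$$
The pair $(v,(b,\beta))$ is free exactly when $b=\varphi(v,\beta)$.

At step $t$, take $b_2,\dots,b_r$ from the leaf $u_0$, and write $b_{>\ell}=(b_{\ell+1},\dots,b_r)$. Set $b_1=\varphi(u_0,b_{>1})$ and $a_\ell=a(u_{\ell-1},b_{>\ell})$. The *demand* of the step is
$$e_t=(t,z_{t-1},a_1,b_1,\dots,a_r,b_r).$$
We call any tuple of this form a demand, whether or not it occurs.

Each $e_t$ matches one of the keys on its path:
$$b_\ell=\operatorname{lab}\big(h_{u_\ell}(a_\ell)\big)\quad\text{for some }\ell.\tag{2}$$
To see this, take the least $\ell\ge1$ for which $(u_\ell,b_{>\ell})$ is keyed. Then $b_\ell=\varphi(u_{\ell-1},b_{>\ell})$, by definition if $\ell=1$ and by minimality otherwise.

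### 4.2 Locks

Each epoch of level $\ell\ge1$ gets a *lock*. This is a finite set of points $x$ with vectors $\alpha_x$ in a Euclidean space. Each point is either unattached or *attached* to one demand whose time lies in the epoch. Locks do not depend on the tables.

Fix a bound $\Lambda$. A subset $S$ of a lock *hides* a demand $e$ if some vector $\nu^\circ$ of norm at most $\Lambda$ satisfies
$$\langle\alpha_x,\nu^\circ\rangle=\mathbf 1\{x\text{ is attached to }e\}\qquad\text{for all }x\in S.$$
In the next lemma, $L=L_\ell$, and $(z,a,b)$ denotes the coordinates $(z,a_\ell,b_\ell)$ of a demand.

**Lemma 1.** *For some $\Lambda>0$, there are locks with the following two properties.*

**(L1)** *Each key $h$ has a set $C(h)$ of at most $GL$ unattached points. Every demand with $b=\operatorname{lab}(h(a))$ has an attached point whose vector is a linear combination of the vectors of $C(h)$.*

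**(L2)** *Let $U_0\subset U_1\subset U_2$ satisfy $|U_0|\le G^4L$, $|U_1\setminus U_0|\le L/G$ and $|U_2\setminus U_1|\le\mu$. Then $U_2$ hides every demand with*
$$b\notin\operatorname{Open}(U_0,a,z)\qquad\text{and}\qquad z\notin\operatorname{Exc}(U_0,U_1,a).$$
*These two sets depend only on the displayed arguments. The first has at most $G^4$ labels, and the second has density at most $T^{-3}$ in $[M]^q$.*

*In addition, either one of the following can be arranged.*

*(a) $\Lambda=T/3$, all $\|\alpha_x\|\le2$, the coefficient vectors in (L1) have norm at most $4$, and each lock has $\exp(O(m\log G))$ points.*

*(b) Each lock has $\exp(O(\Delta\log G))$ points.*

We take Open and Exc to be empty when their arguments violate the size conditions.

### 4.3 The Prior, the Base Algorithm and the Policy

Let $Y$ be the disjoint union of the locks, placed in orthogonal spaces, and let $\mathbb X=Y\times\{1,\dots,\lambda\}$. Take independent standard Gaussian vectors $\nu_1,\dots,\nu_\lambda$ in the sum of these spaces, and $\theta_e\in\mathbb R^\lambda$ for each demand $e$. With $\Gamma=\Lambda T^4$, define
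$$f(x,i)=\Gamma\langle\alpha_x,\nu_i\rangle+\begin{cases}\theta_{e,i}&\text{if }x\text{ is attached to }e,\\0&\text{if }x\text{ is unattached}.\end{cases}$$

At step $t$, the base algorithm applies (L1) in the level-1 lock with the constant key $h\equiv b_1$. This gives $\lambda$ queries that equal the coordinates of $\theta_{e_t}$ under the prior. Their signs form the outcome. The output is the set of all evaluated points. Any function that agrees with $f$ on this set produces the same run, so the target set is complement-independent.

The policy evaluates $C(h_{u_\ell})$ at the start of each level-$\ell$ epoch. At each step, it evaluates the attached point supplied by (2) and (L1). It does both for every index $i$. This is an in-order policy, and it uses at most $\lambda(rG+1)H\le T$ evaluations.

In case (a), each of its estimates along the true run has a Gaussian error with standard deviation at most $\sqrt{17}\sigma$. The corresponding sign is wrong with probability at most $\arctan(\sqrt{17}\sigma)/\pi\le2\sigma$. The policy thus fails with probability at most $2\sigma\lambda H\le1/T$ when $\sigma\le T^{-2}$. Prior variances are at most $1+4\Gamma^2\le T^{10}$, so dividing $f$ by $T^5$ proves part 1 of Theorem 1.

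In case (b) there is no noise, and any sufficient rescaling works. In both cases $T\le|\mathbb X|\le2^T$.

## 5 Conclusion

Limiting the number of executions has an unavoidable cost in low-noise BAX. Every polynomial execution budget leaves a polynomial overhead in evaluations on some instances. Without noise and against in-order policies, the exponent of that overhead is inversely proportional to the exponent of the budget.

Our priors are built for the proof, so the results are compatible with good performance on standard kernels. We do not know whether similar lower bounds hold at constant signal-to-noise ratio or under independent priors. We also leave open whether Theorem 3 extends to policies that are not in-order when the queries reveal all of the base algorithm's branching.

## A Construction of the Locks

### A.1 Proof of Lemma 1(a)

We use the following fact [21, Theorem II.13]. For an $n_1\times n_2$ standard Gaussian matrix with $n_1\ge n_2$, all singular values lie within $\sqrt{n_2}+t$ of $\sqrt{n_1}$, except with probability $2e^{-t^2/2}$.

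Put $d=GL/4$. Draw $4d$ calibration vectors and one vector per demand, independently from $\mathcal N(0,I_d/d)$. There are $G^{O(1)}$ vectors. Apply the fact with $t=\sqrt d/4$, and take a union bound over $\exp(O(L\log G))$ subsets. This gives a realization in which:

- every vector has norm at most $2$;
- the $4d\times d$ calibration matrix has least singular value at least $1/2$;
- any collection of at most $3L$ vectors has least singular value at least $1/2$.

Give each key $h$ a group of points in its own orthogonal copy of $\mathbb R^d$. The calibration vectors form $C(h)$. Each demand with $b=\operatorname{lab}(h(a))$ has one attached point in the group, carrying that demand's vector. This proves (L1), the coefficient bound and the size bound.

Let $\operatorname{Open}(U_0,a,z)$ consist of the labels $\operatorname{lab}(h(a))$ of keys whose groups contain more than $L$ points of $U_0$. There are at most $G^4$ such keys. Let Exc be empty.

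Suppose that $b\notin\operatorname{Open}(U_0,a,z)$. Every group with a point attached to the demand then contains at most $L+L/G+\mu\le3L$ points of $U_2$. If that attached point belongs to $U_2$, solve the group's hiding equations with a vector of norm at most $2$. In all other groups use zero. The total norm is at most $2\sqrt{|U_2|}\le T/3$. ∎

### A.2 Proof of Lemma 1(b)

**Sites.** For a key $h(a)=\sum_{j<m}h_ja^j$ with $0\le h_j<p$, let $j_1,\dots,j_q$ be the base-$\Delta$ digits of $j$. Define
$$\hat h(\mathbf c)=\sum_{j<m}h_j\prod_{i=1}^qc_i^{j_i},\qquad \mathbf c(a,z)_i=(a^{\Delta^{i-1}}\bmod p)+pz_i .$$
Then $\hat h(\mathbf c(a,z))\equiv h(a)\pmod p$. A *site* is an integer pair $(\mathbf c,y)$ with $\mathbf c\in[pM]^q$ and $0\le y\le mp(pM)^{q\Delta}$. The sites contain the graph of every $\hat h$ over $[pM]^q$.

Let $D=\lceil(L/\mu)^{1/q}\rceil$, so that $D\ge G^5\ge G^4\Delta$. Let $V$ be the space of real polynomials with degree less than $2D$ in each $c_i$ and at most $G^4$ in $y$. Each site defines a nonzero evaluation functional on $V$. Write $\operatorname{rk}Z$ for the rank of the functionals of a set $Z$ of sites.

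**Points.** Place $3\mu$ unattached points at each site. For each demand, place one attached point at each site $(\mathbf c(a,z),y)$ with $\operatorname{lab}(y)=b$. This gives $\exp(O(\Delta\log G))$ points. The rank of a set of points will mean the rank of its sites.

Set $\alpha_x=\gamma_x\otimes\operatorname{ev}_x$, where $\gamma_x\in\mathbb R^{3\mu}$ and $\operatorname{ev}_x$ is the functional of the site of $x$. Rado's theorem [19, 20] says that subspaces $F_1,\dots,F_n$ have linearly independent representatives exactly when $\dim\sum_{i\in J}F_i\ge|J|$ for all $J$. Each attainable independence holds outside the zero set of a nonzero polynomial in the $\gamma_x$. We can therefore choose the $\gamma_x$ so that, for every set $J$ of points,
$$(\alpha_x)_{x\in J}\text{ is independent}\iff|J'|\le3\mu\operatorname{rk}J'\text{ for all }J'\subset J.\tag{3}$$

**Property (L1).** Substituting $y=\hat h(\mathbf c)$ into a member of $V$ gives degree less than $3D$ in each variable. The graph of $\hat h$ thus has rank at most $(3D)^q\le6^qL/\mu$. Let $C(h)$ consist of the unattached points at a basis of this graph. Then $|C(h)|\le3\cdot6^qL\le GL$.

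By (3), the unattached points at a site span $\mathbb R^{3\mu}\otimes\operatorname{ev}_x$. Hence $C(h)$ spans the vector of every point on the graph. A demand that matches $h$ has an attached point there.

**Property (L2).** Write $n_i(Z)$ for the number of points of $U_i$ at sites in $Z$. Using fixed tie-breaking rules, choose
$$Z_0\in\arg\max_Z\,[n_0(Z)-\mu\operatorname{rk}Z],\qquad Z_1\in\arg\max_Z\,[n_1(Z)-2\mu\operatorname{rk}Z].$$
Comparison with the empty set gives $\operatorname{rk}Z_0\le G^4D^q$.

Put $d=\operatorname{rk}(Z_0\cup Z_1)-\operatorname{rk}Z_0$. Comparing $Z_0$ with $Z_0\cup Z_1$ gives $n_0(Z_1\setminus Z_0)\le\mu d$. Comparing $Z_1$ with $Z_0\cap Z_1$, and using submodularity of rank, gives $n_1(Z_1\setminus Z_0)\ge2\mu d$. Hence $\mu d\le|U_1\setminus U_0|$, and so $d<D^q$.

By counting dimensions, some nonzero polynomial $P(\mathbf c,y)$ vanishes on $Z_0$ and has degree less than $D$ in each $c_i$ and at most $G^4$ in $y$. Choose it as a function of $U_0$. Next, take $d$ sites that extend a basis of $Z_0$ to a basis of $Z_0\cup Z_1$. Some nonzero $P'(\mathbf c)$, of degree less than $D$ in each variable, vanishes at these sites. The product $PP'$ belongs to $V$, so it vanishes on $Z_1$.

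For $\mathbf c=\mathbf c(a,z)$, let Open consist of the labels of the integer roots of $P(\mathbf c,\cdot)$. If this polynomial is identically zero, let Open be empty. Let Exc consist of those $z$ for which $P(\mathbf c,\cdot)\equiv0$ or $P'(\mathbf c)=0$. Then Open has at most $G^4$ elements. By the Schwartz–Zippel lemma, Exc has density at most $2qD/M\le T^{-3}$.

Consider a demand that avoids both sets, and let $x\in U_2$ be attached to it. The product $PP'$ is nonzero at the site of $x$, so that site lies outside the span of $Z_1$. Suppose that $x$ belongs to a minimal dependent set $J\subset U_2$. Adding the sites of $J$ to $Z_1$ raises its rank by some $d'\ge1$.

Let $J'$ consist of the points of $J$ with sites in $Z_1$; it is a proper subset of $J$. By (3), $|J|>3\mu\operatorname{rk}J$ and $|J'|\le3\mu\operatorname{rk}J'$. Submodularity then gives $|J\setminus J'|>3\mu d'$. By the choice of $Z_1$, at most $2\mu d'$ of these points belong to $U_1$. Thus $|U_2\setminus U_1|>\mu$, a contradiction.

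No linear dependency within $U_2$ therefore involves a point attached to the demand, and the hiding equations are solvable. There are finitely many such systems, so one bound $\Lambda$ suffices for all of them. ∎

## B Proofs of Theorems 1 and 2

Fix a method with at most $Q=T^R$ executions and fewer than $GT$ evaluations. We show that its success probability, averaged over the tables, tends to zero as $\Delta$ grows.

We may assume that evaluations are noiseless, that the method is deterministic, and that evaluating $x\in Y$ reveals all $\lambda$ values $f(x,i)$. We append one evaluation, at a point of the method's answer that is attached to a demand with time $H$, if there is one. The method now makes at most $n=G^3H$ evaluations. Whenever it succeeds, it evaluates a point attached to $e_H$.

### B.1 The Top Key Cannot Be Detected

Define the *null model* as in Section 4.1, except that the pair at the root is free.

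**Lemma 2.** *The method has the same success probability in the null model as in the original model.*

*Proof.* Fix a set $W$ of at most $G^{r^2}$ leaves. Call a leaf *heavy* if it lies in $W$, and an internal node heavy if it has more than $G^r$ heavy children. The root is not heavy. The *status* of an internal node $u$ is the list of which pairs $(u,\beta)$ are keyed.

We claim that, if an internal node $u$ is not heavy, the joint law of the labels $(b_1,\dots,b_r)$ at the leaves of $W$ below $u$ is the same for every status of $u$. We argue by induction on the level.

Condition on the vectors $\varphi(v,\cdot)$ of all children $v$ of $u$. The subtrees of the children are then independent, and the law of each depends only on its own vector. For a child that is not heavy, the law of the relevant labels does not depend on that vector. This is the induction hypothesis for internal children, and it is vacuous for leaves.

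The heavy children account for at most $G^rB^r=m$ values of $\varphi$. The keyed values come from $h_u$ at distinct arguments, and the others come from independent entries of $\xi$. For every status, they are therefore independent labels of uniform elements of $\mathbb Z_p$. This proves the claim. Applied to the root, it shows that the labels on $W$ have the same law in both models.

Now condition on $f$ and $(w_0,z_0)$. Run the method, and check its answer with one further execution on $f$. This deterministic procedure reads the labels of at most $(Q+1)H\le G^{r^2}$ leaves, by (1). Each possible transcript occurs exactly when specified leaves have specified labels. It thus has the same probability in both models. ∎

### B.2 The Method Cannot Anticipate Demands

From now on we work in the null model. A subset of $Y$ hides a demand if it does so in each of the demand's $r$ locks. Let $\tau_t$ be the first time at which the evaluated points fail to hide $e_t$, or infinity if there is none. Let $\mathbf x_t$ be the sequence of points chosen up to and including that time, and let $S_t$ be the corresponding set. Put $\tau_0=0$.

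We generate $\theta$ as follows. Take independent standard Gaussian vectors $\vartheta_1,\dots,\vartheta_H$ and $(\theta'_e)_e$ in $\mathbb R^\lambda$. Let the signs of $\vartheta_t$ be the outcome of step $t$. Set $\theta_{e_t}=\vartheta_t$, and set $\theta_e=\theta'_e$ for every other demand. This gives the correct joint law, because $e_t$ has time coordinate $t$ and is determined by the tables and $\vartheta_1,\dots,\vartheta_{t-1}$.

The *$t$-th modified run* uses $\theta'_{e_s}$ in place of $\vartheta_s$ for all $s\ge t$. Let $\tilde{\mathbf x}_t$ be its sequence of points, stopped by the same rule for $e_t$. The outcomes of steps $s\ge t$ are jointly independent of this run, the tables and the earlier outcomes.

**Lemma 3.** *Consider an event defined by the tables, the outcomes and $\mathbf x_t$. Replacing $\mathbf x_t$ by $\tilde{\mathbf x}_t$ changes its probability by at most $2T^{-3}$.*

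*Proof.* First change only $\theta_{e_t}$, by $\delta=\theta'_{e_t}-\vartheta_t$. Condition on everything except the vectors $\nu_i$. The sequence $\mathbf x_t$ is determined by the values observed before time $\tau_t$, and the corresponding points hide $e_t$. On those points, the change has the same effect as shifting $\nu_i$ by $\delta_i\nu^\circ/\Gamma$. Here $\nu^\circ$ is the sum of the $r$ hiding vectors.

Apply Gram–Schmidt to the observed vectors $\alpha_x$ in order, obtaining $g_1,g_2,\dots$. The observations are equivalent to the numbers $\langle\nu_i,g_j\rangle$, each of which is standard normal given the past. The change shifts these numbers by $\delta_i\langle\nu^\circ,g_j\rangle/\Gamma$. Each shift is determined by the points chosen so far, because $g_j$ lies in the span of their vectors. Bessel's inequality gives $\sum_j\langle\nu^\circ,g_j\rangle^2\le r\Lambda^2$.

By the chain rule, the relative entropy between the two stopped runs is at most $r\Lambda^2\|\delta\|^2/(2\Gamma^2)$. Pinsker's inequality and $\mathbf E\|\delta\|^2=2\lambda$ bound their average total variation distance by $\sqrt{r\lambda}\,T^{-4}\le T^{-3}$.

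Next change $\theta_{e_s}$ for all $s>t$. This matters only if the modified run evaluates a point attached to one of these demands. The demand $e_s$ contains $z_{s-1}$, which is uniform and independent of that run. The probability is therefore at most $n/M\le T^{-3}$. ∎

Fix a step $s$ and a level $\ell\ge1$. Let $t$ be the last step before the level-$(\ell-1)$ epoch of $s$, or zero if there is none. Let $Y_\ell$ be the level-$\ell$ lock of $s$. We call $s$:

- *stranded* if all $r$ pairs $(u_j,b_{>j})$, $1\le j\le r$, on its path are free;
- *open at level $\ell$* if $b_\ell\in\operatorname{Open}(S_t\cap Y_\ell,a_\ell,z_{s-1})$;
- *exceptional at level $\ell$* if $z_{s-1}\in\operatorname{Exc}(S_t\cap S_{s-1}\cap Y_\ell,\ S_{s-1}\cap Y_\ell,\ a_\ell)$.

Define $b_j^*=\operatorname{lab}(\xi(u_{j-1},b^*_{>j}))$ for $j=r,\dots,1$. The step is stranded exactly when $b_{>1}=b^*_{>1}$, and in that case $b_1=b_1^*$ too. Given $\xi$ and the outcomes, the steps are therefore stranded independently, each with probability $\rho=B^{1-r}$.

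**Lemma 4.** *For every $s$ and $\ell$:*

1. *$S_{s-1}$ contains a point attached to $e_s$ with probability at most $3T^{-3}$.*
2. *Step $s$ is exceptional at level $\ell$ with probability at most $3T^{-3}$.*
3. *Step $s$ is both stranded and open at level $\ell$ with probability at most $3\rho/G$.*

*Proof.* For the first two parts, use Lemma 3 to replace $\mathbf x_{s-1}$ by $\tilde{\mathbf x}_{s-1}$. No replacement is needed if $s=1$. The set $S_t\cap S_{s-1}$ is determined by this sequence and $e_t$, and is empty if $t=0$. The vector $z_{s-1}$ is uniform and jointly independent of the sequence, $e_t$ and $a_\ell$. The two probabilities are now at most $n/M$ and $T^{-3}$, respectively.

For the third part, let $v=u_{\ell-1}$. Let $\zeta$ consist of the entries $\xi(v,\cdot)$ and the labels $b_{>1}$ at the leaf of step $s$.

If $t\ge1$, replace $\mathbf x_t$ by $\tilde{\mathbf x}_t$. The name of $v$ contains $w_t$, so the executions of the modified run pass through $v$ with probability at most $Q/M\le T^{-3}$. At this further cost, we may answer those executions using an independent copy of $\zeta$. The demands $e_1,\dots,e_t$ do not involve $\zeta$, so the resulting sequence does not involve it either. If $t=0$, the sequence is empty and no replacement is needed.

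Condition on everything except $\zeta$. This fixes the sequence, $z_{s-1}$ and $b^*_{>\ell}$. It therefore fixes the set Open at the index $a(v,b^*_{>\ell})$. The label $b_\ell^*$ lies in this set with probability at most $2G^4/B=2/G$. Given also $\xi(v,\cdot)$, the step is stranded with probability $\rho$. The total probability is at most $2\rho/G+3T^{-3}\le3\rho/G$. ∎

### B.3 Counting Evaluations

By Lemma 4, Markov's inequality and a Chernoff bound, the following statements hold together with probability at least
$$1-3(r+1)HT^{-3}-18r/G-He^{-G/8}=1-o(1).$$

- No set $S_{s-1}$ contains a point attached to $e_s$, and no step is exceptional.
- At most $\rho H/6$ steps are both stranded and open at some level.
- Every level-1 epoch has at least $\rho L_1/2$ stranded steps.

Suppose that these statements hold and that the method succeeds. It then evaluates a point attached to $e_H$. A set with no point attached to a demand hides that demand. The first statement and backward induction therefore give
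$$0=\tau_0<\tau_1<\dots<\tau_{H-1}\le n.$$
Assign the cost $\tau_s-\tau_{s-1}$ to each step $s<H$.

Call an epoch of level $\ell\ge1$ *crowded* if its lock receives more than $G^4L_\ell$ evaluations over the whole run, or if its steps cost more than $G^4L_\ell$ in total. The crowded epochs cover at most $2rn/G^4=2rH/G$ steps, and they form a union of level-1 epochs. At least $\rho H/3$ stranded steps thus lie outside all crowded epochs. After we remove the open steps and step $H$, at least $\rho H/7$ remain.

Let $s$ be a remaining step, and suppose that it costs at most $\mu$. For each $\ell$, apply (L2) to
$$U_0=S_t\cap Y_\ell,\qquad U_1=S_{s-1}\cap Y_\ell,\qquad U_2=S_s\cap Y_\ell.$$
We have $|U_0|\le G^4L_\ell$ and $|U_2\setminus U_1|\le\mu$. If $\ell=1$, then $U_1=U_0$. If $\ell\ge2$, then $|U_1\setminus U_0|\le G^4L_{\ell-1}=L_\ell/G$. Hence $S_s$ hides $e_s$, contrary to the definition of $\tau_s$.

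Every remaining step therefore costs more than $\mu$. This gives
$$G^3H=n\ge\mu\rho H/7=G^5H/7,$$
which is false for large $G$.

The success probability is thus $o(1)$ in the null model, uniformly over methods. By Lemma 2, the same holds in the original model. For large $\Delta$, some choice of tables gives success probability at most $1/10$.

By (1), $G\ge T^{1/(77kr)}\ge T^{c/(k^2R)}$. The locks of Lemma 1(a) now give Theorem 1. For the locks of Lemma 1(b), we also have
$$(\log|\mathbb X|)^k=O\big((\Delta\log G)^k\big)\le\Delta^{2k}=G,$$
which gives Theorem 2. Since $T\le|\mathbb X|\le2^T$, Corollary 1 follows by taking $R$ and $k$ large. ∎

## C Proof of Theorem 3

**Redundant queries.** Discard each query that is almost surely an affine combination of earlier queries. After centering, the remaining queries are linearly independent. They lie in the span of the centered values at the policy's final set, so there are at most $T$ of them. Pad the sequence with zero queries to length $T$.

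Let $S_t^*$ be the policy's set for query $t$, with $S_0^*=\emptyset$. Conditioning on a prefix of query values leaves a Gaussian law, which the method can sample.

**Executions.** By induction on $\ell$, the functions on which Run executes $\mathcal A$ depend only on the query values and on fresh randomness. They do not depend on $S$. One collection of executions therefore serves all candidates $E$ in step 2.

If $A_\ell$ is the largest number of executions in a level-$\ell$ call, then $A_0=0$ and
$$A_\ell\le K\big[N(1+A_{\ell-1})+A_{\ell-1}\big].$$
Thus $1+A_r\le(K(N+1))^r\le(T^9\log(3|\mathbb X|))^r$.

The executions at level 1 reveal the next query, and the level-0 call determines its value. One final execution, on a sample conditioned on all the query values, gives the output.

**Evaluations.** Count a point again whenever it is reevaluated. Every set evaluated by Run has size at most $T$; at level 0 this holds because $S_t^*$ is a candidate. Each simulated cost in step 2 therefore lies in $[0,rT^2]$.

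There are at most $(|\mathbb X|+1)^T$ candidates, and the $N$ simulations are conditionally independent. By Hoeffding's maximal inequality, the expected cost of the selected candidate exceeds that of any fixed candidate by at most
$$rT^2\sqrt{\frac{T\log(|\mathbb X|+1)}{2N}}\le1.\tag{4}$$

For a block $I=(s,t]$, write $d(I)=|S_t^*|-|S_s^*|$. Let $\mathbf E_s$ denote expectation given the first $s$ query values. We claim that, for every $S\supset S_s^*$,
$$\mathbf E_s[\text{cost of }\mathrm{Run}(\ell,I,S)]\le(\ell K+1)\,\mathbf E_s\,d(I)+\ell|I|.\tag{5}$$

For $\ell=0$, the candidate $S_t^*\setminus S_s^*$ proves (5). For $\ell\ge1$, consider a sub-block $J=(s',t']$ and the candidate $E^*=S_{s'}^*\setminus S_s^*$. This candidate is fixed by the query values before $J$. It has size at most $d(I)$ and satisfies $S\cup E^*\supset S_{s'}^*$.

By (4) and the induction hypothesis, steps 3 and 4 for $J$ have expected cost at most
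$$\mathbf E_s\,d(I)+((\ell-1)K+1)\,\mathbf E_s\,d(J)+(\ell-1)|J|+1.$$
There are at most $\min\{K,|I|\}$ sub-blocks, and $\sum_Jd(J)=d(I)$. Summing over them proves (5).

For the initial call, (5) gives at most $(rK+1)T+rT\le4rT^{1+1/r}$ evaluations in expectation. ∎
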